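\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\widehat{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Psym}{\Phi_{\mathrm{sym}}}
\newcommand{\Phss}{\Phi_{\mathrm{hss}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Mixed Precision General Alternating-Direction Implicit Method:\\
Convergence and Order-Sharp Precision Thresholds\\ for Symmetric and HSS Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the three-precision General Alternating-Direction Implicit (GADI) method of Ge, Vieubl\'e and Zhang for $Ax=b$. It splits $A=M+N$ and solves subsystems with $H=\alpha I+M$ and $S=\alpha I+N$ in a low precision $u_s$. In its simplified form, their bound on the convergence rate adds a term of order $\kappa(H)\kappa(S)u_s$ to a factor that depends on the computed iterates. Under the same normwise error model, we prove a convergence theorem in which $u_s$, once below an explicit level, changes the distance of the rate from one only by a relative amount. For every extrapolation parameter $\omega\in(0,2)$, we then determine the largest admissible inner error level, up to absolute constants and in the worst case, for two classes of splittings. For symmetric $M\succ0$ and $N\succeq0$ and fixed $\omega$, it is of order $1/(\kappa_{\max}\sqrt{\kappa_{\min}})$, where $\kappa_{\max}$ and $\kappa_{\min}$ are the larger and the smaller of $\kappa(H)$ and $\kappa(S)$. For the Hermitian/skew-Hermitian splitting (HSS) of a positive definite matrix, it is given by a formula that reduces to $1/\kappa(H)$ when $\omega$ is fixed, $\|S\|/\alpha$ is bounded and the numerical range of $A$ lies in a fixed sector. Neither threshold involves $\kappa(A)$ or the rate of the exact iteration, although that rate still enters the requirements on the two higher precisions. We also show that the asymptotic rate conjectured by Ge, Vieubl\'e and Zhang fails in their error model, and we prove a corrected version for semisimple dominant eigenvalues.
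\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a nonsingular linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\mathbb{R}^{n\times n},\quad 0\neq b\in\mathbb{R}^n .
\end{equation}
Alternating-direction implicit methods write $A=M+N$ and replace \eqref{eq:system} by a sequence of systems with the shifted matrices $H=\alpha I+M$ and $S=\alpha I+N$. The General Alternating-Direction Implicit (GADI) framework of Jiang, Su and Zhang~\cite{jsz22} has a second parameter $\omega\in[0,2)$. It contains the Peaceman--Rachford method~\cite{pr55} ($\omega=0$), the Douglas--Rachford method~\cite{dr56} ($\omega=1$) and the Hermitian/skew-Hermitian splitting (HSS) method~\cite{bgn03}.

Since the shifted systems account for most of the work, it pays to solve them in low precision. Ge, Vieubl\'e and Zhang~\cite{gvz25} do this in a scheme modeled on three-precision iterative refinement~\cite{ch18}. The subsystems use precision $u_s$, the update precision $u$, and the residual precision $u_r$. Their main theorem bounds the reduction of the forward error in one step by a factor whose simplified form is
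\[
\lambda_F^{(k)}+c(n)\,\kappa(H)\kappa(S)\,u_s .
\]
Here $\lambda_F^{(k)}$ is the reduction that an exact step would achieve from the current iterate. It can exceed one, and its asymptotic behavior is left as a conjecture. Moreover, the rounding term has to fit into the gap between $\lambda_F^{(k)}$ and one, and this gap is small for ill-conditioned problems. Other analyses of inexact or mixed precision splitting methods~\cite{bgn03,br15,jsz22,lajd26} impose a requirement of the same kind.

We show that this requirement can be far from necessary. The low precision errors are proportional to the correction, and a slowly converging iteration makes small corrections. We exploit this by estimating the whole sequence of corrections at once. All results are proved in the error model of~\cite{gvz25}, with inner error level $\eps=c(n)u_s$. Our contributions are the following.

\begin{itemize}
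\item \textbf{A convergence theorem with a relative perturbation of the rate.} In section~\ref{sec:ea} we attach a number $\chi$ to every splitting for which exact GADI converges. If $\eps\chi\le1/12$, and $u$ and $u_r$ satisfy an explicit smallness condition, the forward error converges linearly to a limiting accuracy (Theorem~\ref{thm:forward}). When the exact iteration contracts the norm $\|S\cdot\|$ by a factor $q<1$, the rate $\beta$ satisfies
\[
1-\beta=(1-6\eps\chi)(1-q)\qquad\text{and}\qquad \beta\le q+12\big(\kappa(H)+\kappa(S)\big)\eps .
\]
Theorem~\ref{thm:backward} is a companion mean-square bound for the residuals.

\item \textbf{Thresholds that are sharp up to absolute constants.} In section~\ref{sec:thresholds} we bound $\chi$ for $0<\omega<2$ without reference to $q$ or $\kappa(A)$, assuming $M+M^T\succ0$ and $N+N^T\succeq0$ (Theorem~\ref{thm:chi}). For symmetric splittings and for HSS, we match these bounds with divergent examples (Theorem~\ref{thm:sharp}). For symmetric splittings the worst-case threshold for $\eps$ is of order
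\[
\frac{1}{\kappa_{\max}}\min\Big\{\omega,\sqrt{\omega/\kappa_{\min}}\Big\},
\]
where $\kappa_{\max}$ and $\kappa_{\min}$ are the larger and the smaller of $\kappa(H)$ and $\kappa(S)$.

\item \textbf{The conjectured asymptotic rate.} The conjecture of~\cite{gvz25} predicts that low precision raises the asymptotic rate by $O(u_s)$. We give an example within the error model in which the increase is of order $\sqrt{u_s}$. An $O(u_s)$ bound, with a different constant, does hold when the dominant eigenvalues are semisimple (Remark~\ref{rem:conj}).

\item \textbf{Consequences for parameter selection.} In section~\ref{sec:param} we show that, for a convection-diffusion model problem with $\omega=1$ and a suitable $\alpha$, one fixed value of $\eps$ is admissible on every mesh. We also show that a small value of $\kappa(H)\kappa(S)u_s$ does not guarantee convergence for HSS.
\end{itemize}

\section{Mixed precision GADI}\label{sec:gadi}

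\subsection{Background on the method}

Let $\alpha>0$ and $\omega\in[0,2)$, and put $\sigma=(2-\omega)\alpha$. We assume that $H$ and $S$ are nonsingular. Algorithm~\ref{alg} is the scheme of~\cite{gvz25}, which we analyze without modification. We allow any starting vector; our counterexamples all work with the choice $x_0=0$ made there.

\begin{algorithm}[ht]
\caption{Mixed precision GADI \cite{gvz25}}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State $r_k=b-Ax_k$ \Comment{precision $u_r$}
\State Solve $Hz_k=r_k$ \Comment{precision $u_s$}
\State Solve $Sy_k=\sigma z_k$ \Comment{precision $u_s$}
\State $x_{k+1}=x_k+y_k$ \Comment{precision $u$}
\EndFor
\end{algorithmic}
\end{algorithm}

In exact arithmetic, one step multiplies the error $x-x_k$ and the weighted error $S(x-x_k)$ by
\[
T_F=I-\sigma S^{-1}H^{-1}A\qquad\text{and}\qquad T=ST_FS^{-1}=I-\sigma H^{-1}AS^{-1},
\]
respectively. We call the splitting \emph{positive} if $M+M^T\succ0$ and $N+N^T\succeq0$. This is the usual setting for GADI~\cite{jsz22}. It is classical that $\|T\|_2<1$ in this setting (cf.~\cite{lm79,bgn03}), and we recover this fact in Theorem~\ref{thm:chi}. A positive splitting is called \emph{symmetric} if $M=M^T$ and $N=N^T$, and an \emph{HSS splitting} if $M=M^T$ and $N=-N^T$.

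\subsection{The existing bound}

Hats denote computed quantities, $\|\cdot\|$ is the 2-norm and $\kappa(\cdot)$ is the associated condition number. Up to second-order terms, Theorem~1 of~\cite{gvz25} states that
\[
\|x-\xh_{k+1}\|\le\beta_F^{(k)}\|x-\xh_k\|+c(n)\big(u+c_F\kappa(A)u_r\big)\|x\|,
\]
where $c(n)$ is a polynomial of low degree, $c_F=\|I-T_F\|$, and
\begin{equation}\label{eq:old}
\begin{aligned}
\beta_F^{(k)}&=\lambda_F^{(k)}+c(n)c_F\Big(\big(\mathfrak m+\mu^{(k)}\kappa(A)\big)u_s+\kappa(A)u_r+u\Big),\\
\mathfrak m&=\min\big\{\kappa(HS)\kappa(H),\ \kappa(A)(\kappa(H)+\kappa(S)),\ \kappa(H)\kappa(S)\big\}.
\end{aligned}
\end{equation}
The quantities $\lambda_F^{(k)}=\|T_F(x-\xh_k)\|/\|x-\xh_k\|$ and $\mu^{(k)}\in[1/\kappa(A),1]$ depend on the iterate. Remark~1 of~\cite{gvz25} conjectures that $\lambda_F^{(k)}$ is asymptotically bounded by the spectral radius $\rho(T_F)$, plus the rounding terms in \eqref{eq:old}, plus a term that vanishes with $u$ and $u_r$.

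\section{Rounding error analysis}\label{sec:ea}

\subsection{Notation and assumptions}

From now on $r_k=b-A\xh_k$. We use the error model of~\cite[(3.7)--(3.11)]{gvz25}:
\begin{equation}\label{eq:model}
\begin{aligned}
(H+F_k^H)\widehat z_k&=r_k+\Delta r_k, & \|\Delta r_k\|&\le\eps\|r_k\|+\eps_r\big(\|A\|\|\xh_k\|+\|b\|\big),\\
(S+F_k^S)\widehat y_k&=\sigma\widehat z_k, & \|F_k^H\|&\le\eps\|H\|,\qquad \|F_k^S\|\le\eps\|S\|,\\
\xh_{k+1}&=\xh_k+\widehat y_k+\Delta x_k,\quad & \|\Delta x_k\|&\le u\big(\|\xh_k\|+\|\widehat y_k\|\big).
\end{aligned}
\end{equation}
The dimensional constants are absorbed in $\eps=c(n)u_s$ and $\eps_r=c(n)(1+u_s)u_r$. We assume $\eps>0$, $\eps_r\ge0$ and $0\le u\le1/4$. The perturbations may change arbitrarily with $k$, and we discard no higher-order terms. An inner solver stopped at relative residual $\delta<1$ has backward error at most $\delta/(1-\delta)$, so the model also covers inexact inner iterations.

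Write $\kappa_H=\kappa(H)$, $\kappa_S=\kappa(S)$ and $X_k=\max\{\|x\|,\|\xh_0\|,\dots,\|\xh_k\|\}$. In this section we assume only that exact GADI converges, and we fix $C\ge1$ and $q\in[0,1)$ such that
\begin{equation}\label{eq:power}
\|T^j\|\le Cq^j\qquad(j\ge0).
\end{equation}
Any $q\in(\rho(T_F),1)$ is admissible for some $C$. For positive splittings we may take $C=1$ and $q=\|T\|$.

The effect of low precision is governed by the matrix function $G(z)=(I-T)(zI-T)^{-1}$, through
\begin{equation}\label{eq:chi}
\Gamma=\max_{|z|=1}\|G(z)\|,\qquad \Gamma_S=\|S\|\max_{|z|=1}\|S^{-1}G(z)\|,\qquad \chi=\kappa_H\Gamma+\Gamma_S .
\end{equation}
From $G(1)=I$ and the Neumann series,
\begin{equation}\label{eq:crude}
\kappa_H+\kappa_S\le\chi\le(\kappa_H+\kappa_S)\Gamma\le(\kappa_H+\kappa_S)\frac{C\|I-T\|}{1-q}.
\end{equation}
Our only assumption on the low precision is
\begin{equation}\label{eq:small}
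\tau:=3\eps\chi\le\tfrac14 ,
\end{equation}
and it is in force in Lemmas~\ref{lem:step}--\ref{lem:weight}. Finally, we use the vector norm $|d|_\star=\kappa_H\|d\|+\|S\|\|S^{-1}d\|$. For a sequence of vectors and a given $k$, we write $[w_j]=(\sum_{j=0}^{k-1}\|w_j\|^2)^{1/2}$.

\subsection{Convergence of the forward error}

We prepare the theorem with three lemmas. The first shows that the low precision errors are bounded in terms of the exact correction.

\begin{lemma}\label{lem:step}
The vectors $v_k=S(x-\xh_k)$ satisfy
\begin{equation}\label{eq:rec}
v_{k+1}=Tv_k+\Delta_k(I-T)v_k+g_k,
\end{equation}
where the real matrices $\Delta_k$ obey $\|\Delta_kd\|\le3\eps|d|_\star$ for all $d\in\mathbb{R}^n$, and
\[
\|g_k\|\le\eta X_{k+1},\qquad \eta=4\|S\|u+3\sigma\|H^{-1}\|\|A\|\eps_r .
\]
\end{lemma}

\begin{proof}
Let $d=(I-T)v_k=\sigma H^{-1}r_k$, $\phi=\sigma\widehat z_k-d$ and $\psi=S\widehat y_k-d$. By \eqref{eq:model},
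\[
\phi=\sigma H^{-1}\Delta r_k-H^{-1}F_k^H(d+\phi),\qquad \psi=\phi-F_k^SS^{-1}(d+\psi).
\]
Since $\sigma\|r_k\|\le\|H\|\|d\|$ and $\|b\|\le\|A\|X_k$, we obtain
\[
(1-\eps\kappa_H)\|\phi\|\le2\eps\kappa_H\|d\|+2\sigma\|H^{-1}\|\|A\|\eps_rX_k,\qquad
(1-\eps\kappa_S)\|\psi\|\le\|\phi\|+\eps\|S\|\|S^{-1}d\| .
\]
By \eqref{eq:crude} and \eqref{eq:small}, $(1-\eps\kappa_H)(1-\eps\kappa_S)\ge11/12$. Hence $\|\psi\|\le3\eps|d|_\star+3\sigma\|H^{-1}\|\|A\|\eps_rX_k$. Next, $\|\widehat y_k\|\le2X_{k+1}+\|\Delta x_k\|$ gives $\|\Delta x_k\|\le3uX_{k+1}/(1-u)\le4uX_{k+1}$.

The vector $v_{k+1}-Tv_k=-\psi-S\Delta x_k$ therefore has norm at most $3\eps|d|_\star+\eta X_{k+1}$. Write it as $f+g_k$ with $\|f\|\le3\eps|d|_\star$ and $\|g_k\|\le\eta X_{k+1}$. If $d=0$, take $\Delta_k=0$. Otherwise choose by duality a vector $a$ with $a^Td=|d|_\star$ and $|a^Td'|\le|d'|_\star$ for all $d'$, and take $\Delta_k=fa^T/|d|_\star$.
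\end{proof}

The next two lemmas form a small-gain argument with exponential weights, a standard technique of control theory~\cite{z66,lrp16}. The matrices $\Delta_j$ are those of Lemma~\ref{lem:step}.

\begin{lemma}\label{lem:parseval}
Let real vectors satisfy $c_{j+1}=Tc_j+w_j$ for $0\le j<k$, and let $W=\|c_0\|+[w_j]$. Then $[(I-T)c_j]\le\Gamma W$ and $[\Delta_j(I-T)c_j]\le\tau W$.
\end{lemma}

\begin{proof}
Continue the recurrence with $w_j=0$ for $j\ge k$. Since $\rho(T)<1$, we have for $|z|=1$
\[
\sum_{j\ge0}(I-T)c_jz^{-j}=zG(z)\Big(c_0+\sum_{j<k}w_jz^{-j-1}\Big).
\]
Parseval's identity gives $[(I-T)c_j]\le\Gamma W$ and $\|S\|\,[S^{-1}(I-T)c_j]\le\Gamma_SW$. By Minkowski's inequality, $[\Delta_j(I-T)c_j]\le3\eps(\kappa_H\Gamma+\Gamma_S)W=\tau W$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $t\in(q,1)$ satisfy $\tau\big(1+C\frac{1-t}{t-q}\big)\le\frac12$. If real vectors satisfy $a_{j+1}=Ta_j+\Delta_j(I-T)a_j+f_j$ for $0\le j<k$, then
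\[
\|a_k\|\le C\Big(\frac32+\frac{2\tau}{\sqrt{t^2-q^2}}\Big)t^k\|a_0\|+\frac{\sqrt2\,C}{\sqrt{(t-q)(1-t)}}\max_{j<k}\|f_j\| .
\]
\end{lemma}

\begin{proof}
Put $D=\sqrt{t^2-q^2}$, $c_j=t^{-j}a_j$ and $w_j=\Delta_j(I-T)c_j+t^{-j}f_j$. Then $tc_{j+1}=Tc_j+w_j$, so
\[
c_j=(T/t)^jc_0+t^{-1}\sum_{l<j}(T/t)^{j-1-l}w_l .
\]
We combine \eqref{eq:power} with Young's convolution inequality and with the Cauchy--Schwarz inequality to get, respectively,
\begin{equation}\label{eq:young}
[c_{j+1}]\le\frac{Cq}{D}\|c_0\|+\frac{C}{t-q}[w_j],\qquad \|c_k\|\le C\|c_0\|+\frac CD[w_j].
\end{equation}
The recurrence can also be written as $c_{j+1}=Tc_j+\big(w_j+(1-t)c_{j+1}\big)$. Lemma~\ref{lem:parseval} then yields
\[
[w_j]\le[t^{-j}f_j]+\tau\big(\|c_0\|+[w_j]+(1-t)[c_{j+1}]\big).
\]
Insert the first bound of \eqref{eq:young}. By hypothesis, the resulting coefficient of $[w_j]$ on the right is at most $1/2$, so
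\[
[w_j]\le2[t^{-j}f_j]+2\tau\Big(1+\frac{C(1-t)q}{D}\Big)\|c_0\| .
\]
We substitute this in the second bound of \eqref{eq:young} and multiply by $t^k$. The claim follows from
\[
\frac{2\tau C(1-t)q}{D^2}\le\frac{q}{t+q}\le\frac12,\qquad
t^k[t^{-j}f_j]\le\frac{t\,\max_{j<k}\|f_j\|}{\sqrt{1-t^2}},\qquad
\frac{t}{\sqrt{(t+q)(1+t)}}\le\frac1{\sqrt2}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:forward}
Let Algorithm~\ref{alg} be applied to \eqref{eq:system} under the model \eqref{eq:model}. Assume \eqref{eq:power} and $\tau=3\eps\chi\le1/4$. Then, for all $k\ge0$,
\begin{equation}\label{eq:forward}
\|x-\xh_k\|\le\frac{3C\kappa_S}{\sqrt{1-q}}\,\beta^k\|x-\xh_0\|+\zeta_FX_k,
\end{equation}
with
\[
\beta=q+\frac{2C\tau}{1+2(C-1)\tau}(1-q)<1,\qquad
\zeta_F=\frac{C^{3/2}}{1-q}\Big(12\kappa_Su+9\sigma\|S^{-1}\|\|H^{-1}\|\|A\|\eps_r\Big).
\]
If moreover $\zeta_F<1$, the iterates are bounded and
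\[
\limsup_{k\to\infty}\frac{\|x-\xh_k\|}{\|x\|}\le\frac{\zeta_F}{1-\zeta_F}.
\]
\end{theorem}

\begin{proof}
Fix the $\Delta_k$ and $g_k$ of Lemma~\ref{lem:step}. Then \eqref{eq:rec} is a linear recurrence, and $v_k=a_k+a_k'$, where $a_k$ solves it with initial value $v_0$ and no forcing, and $a'_k$ solves it with initial value $0$ and forcing $g_k$.

For $a_k$ we use Lemma~\ref{lem:weight} with $t=\beta$. Its hypothesis holds with equality, because $(1-\beta)/(\beta-q)=(1-2\tau)/(2C\tau)$. We have $\beta-q\ge2\tau(1-q)$ and hence $\beta+q\ge2\tau$. Thus $\sqrt{\beta^2-q^2}\ge2\tau\sqrt{1-q}$, and
\[
\|a_k\|\le3C(1-q)^{-1/2}\beta^k\|v_0\| .
\]
For $a'_k$ we use $t=(C+q)/(C+1)$. Then $C(1-t)/(t-q)=1$, so the hypothesis reads $2\tau\le1/2$. We obtain
\[
\|a'_k\|\le\frac{\sqrt{2C}\,(C+1)}{1-q}\,\eta X_k\le\frac{3C^{3/2}}{1-q}\,\eta X_k .
\]
Adding the two bounds and using $x-\xh_k=S^{-1}v_k$ proves \eqref{eq:forward}.

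Now let $\zeta_F<1$. By \eqref{eq:forward}, $X_k\le\|x\|+3C\kappa_S(1-q)^{-1/2}\|x-\xh_0\|+\zeta_FX_k$, so $X_k$ is bounded. Let $E=\limsup_k\|x-\xh_k\|$. Applying \eqref{eq:forward} with $\xh_{k_0}$ as the starting vector gives $E\le\zeta_F(\|x\|+\sup_{k\ge k_0}\|x-\xh_k\|)$. As $k_0\to\infty$, this becomes $E\le\zeta_F(\|x\|+E)$.
\end{proof}

If $\|T\|<1$, we take $C=1$ and $q=\|T\|$. Under \eqref{eq:small}, Theorem~\ref{thm:forward} and \eqref{eq:crude} then give
\begin{equation}\label{eq:relative}
1-\beta=(1-6\eps\chi)(1-q)\ge\tfrac12(1-q),\qquad \beta\le q+12(\kappa_H+\kappa_S)\eps .
\end{equation}
Compared with \eqref{eq:old}, the second bound has the sum $\kappa_H+\kappa_S$ in place of $c_F(\mathfrak m+\mu^{(k)}\kappa(A))$, and nothing in it depends on the iterates. The first relation says more: it remains useful when $(\kappa_H+\kappa_S)\eps$ is much larger than $1-q$. Section~\ref{sec:thresholds} shows that \eqref{eq:small} can hold in that regime.

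\begin{remark}[The conjectured rate]\label{rem:conj}
Suppose that the eigenvalues of $T_F$ of largest modulus are semisimple. Then \eqref{eq:power} holds with $q=\rho(T_F)$ and some $C$, and under \eqref{eq:small} Theorem~\ref{thm:forward} gives
\[
\beta\le\rho(T_F)+6C\chi\big(1-\rho(T_F)\big)\eps .
\]
Without semisimplicity, a bound $\rho(T_F)+O(\eps)$ can fail. Let $\alpha=\omega=1$ and
\[
M=\begin{pmatrix}1/3&0\\0&1\end{pmatrix},\qquad N=J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad F^H_k=\begin{pmatrix}0&0\\2\eps&0\end{pmatrix},
\]
and let all other errors be zero, with $u=\eps_r=0$. This is an HSS splitting, and $\|F_k^H\|=\eps\|H\|$. We have $v_{k+1}=(I-Z^{-1})v_k$, where
\[
Z=SA^{-1}(H+F_k^H)=\begin{pmatrix}2+\eps&1\\2\eps&2\end{pmatrix}
\]
has eigenvalues $2\pm\sqrt{2\eps}+O(\eps)$. Setting $\eps=0$ shows that $\rho(T_F)=1/2$. The dominant eigenvalue of $I-Z^{-1}$, however, is $1/2+\sqrt{\eps/8}+O(\eps)$. Since $S$ is a multiple of an orthogonal matrix, $\lambda_F^{(k)}=\|Tv_k\|/\|v_k\|$, and $T=I-Z^{-1}+O(\eps)$. If $v_0$ is a dominant eigenvector, it follows that
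\[
\lambda_F^{(k)}=\rho(T_F)+\sqrt{\eps/8}+O(\eps)\qquad\text{for every }k .
\]
The same value is the limit of $\lambda_F^{(k)}$ for almost every $b$. The conjecture in~\cite[Remark~1]{gvz25} would give $\rho(T_F)+O(\eps)$, so it is false in the model \eqref{eq:model}.
\end{remark}

\subsection{Convergence of the backward error}

The residual is a fixed linear image of the exact correction. Lemma~\ref{lem:parseval} therefore bounds it in mean square, and neither $C$ nor $q$ appears in the bound.

\begin{theorem}\label{thm:backward}
Under the hypotheses of Theorem~\ref{thm:forward}, we have for all $k\ge1$
\begin{equation}\label{eq:backward}
\Big(\frac1k\sum_{j=0}^{k-1}\|b-A\xh_j\|^2\Big)^{1/2}\le\frac{4\Gamma\|H\|\|S\|}{3\sigma\sqrt k}\|x-\xh_0\|+\zeta_B\|A\|X_k,
\end{equation}
with
\[
\zeta_B=\Gamma\Big(\frac{6\|H\|\|S\|}{\sigma\|A\|}\,u+4\kappa_H\eps_r\Big).
\]
If moreover $\zeta_F\le1/4$, the normwise backward error satisfies
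\[
\liminf_{k\to\infty}\frac{\|b-A\xh_k\|}{\|A\|\|\xh_k\|+\|b\|}\le2\zeta_B .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:parseval} to \eqref{eq:rec}, with $c_j=v_j$ and $w_j=\Delta_j(I-T)v_j+g_j$. It gives $W\le\|v_0\|+\sqrt k\,\eta X_k+\tau W$, and so
\[
[(I-T)v_j]\le\Gamma W\le\tfrac43\Gamma\big(\|v_0\|+\sqrt k\,\eta X_k\big).
\]
Since $r_j=\sigma^{-1}H(I-T)v_j$, this proves \eqref{eq:backward}. If $\zeta_F\le1/4$, Theorem~\ref{thm:forward} gives $\limsup_k\|x-\xh_k\|\le\|x\|/3$. We apply \eqref{eq:backward} from the starting vector $\xh_{k_0}$, let $k\to\infty$, and then let $k_0\to\infty$. This gives $\liminf_k\|r_k\|\le\frac43\zeta_B\|A\|\|x\|$, while $\liminf_k\|\xh_k\|\ge\frac23\|x\|$.
\end{proof}

\section{Precision thresholds}\label{sec:thresholds}

We now make \eqref{eq:small} explicit for positive splittings. Put $h=\|H\|/\alpha$ and $s=\|S\|/\alpha$, so that $\kappa_H\le h$ and $\kappa_S\le s$. Let $\gamma=\gamma(A)$ be the smallest number such that
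\[
|\im p^*Ap|\le\gamma\re p^*Ap\qquad\text{for all }p\in\mathbb{C}^n .
\]
Thus $\gamma$ is the tangent of the half-angle of the smallest sector containing the numerical range of $A$. It is zero for symmetric $A$, and equals $\|M^{-1/2}NM^{-1/2}\|$ for an HSS splitting. For $0<\omega<2$ define
\begin{align*}
\Psym(\kappa_H,\kappa_S)&=\kappa_{\max}\Big(\frac1\omega+\sqrt{\frac{\kappa_{\min}}{\omega}}\Big),\\
\Phss(\kappa_H,\kappa_S,s,\gamma)&=\kappa_H\Big(\gamma+\frac s\omega\Big)+\gamma\min\{\kappa_S,\gamma\kappa_H\},
\end{align*}
where $\kappa_{\max}=\max\{\kappa_H,\kappa_S\}$ and $\kappa_{\min}=\min\{\kappa_H,\kappa_S\}$.

Dividing $M$, $N$ and $\alpha$ by $\alpha$ changes none of these quantities, nor $T$ or $\chi$. In the lemma and the proofs of this section we therefore take $\alpha=1$. We write $\theta=1-\omega/2$, so that $\sigma=2\theta$.

\subsection{Sufficient conditions}

The following lemma reduces the estimation of $G(z)$ to that of one scalar.

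\begin{lemma}\label{lem:form}
Let $M+M^T\succeq0$ and $N+N^T\succeq0$, with $A$ nonsingular. For a unit vector $d\in\mathbb{C}^n$ put
\[
e=A^{-1}Hd,\qquad p=e-d,\qquad w=d^*Se,\qquad m=\re(p^*Mp+e^*Ne)\ge0 .
\]
Then $d=Mp+Ne$, $\re w=1+m$, and
\begin{align}
w&=1+(Mp)^*p+e^*Ne-2\ii\im(p^*Ne),\label{eq:w1}\\
w&=d^*Sd+(Ap)^*p+d^*(N+N^T)p .\label{eq:w2}
\end{align}
Suppose in addition that $\omega>0$ and $d=G(z)f$ with $|z|=1$, $z\ne1$. Put $\xi=2\theta/(1-z)$ and $R=|\xi|\|f\|$. Then
\begin{equation}\label{eq:freq}
Se=\xi(d-f),\qquad R\ge\frac\omega2+m,\qquad |\xi|\le\theta+R+|\im w|,
\end{equation}
and consequently
\begin{equation}\label{eq:gain}
\frac{\|G(z)f\|}{\|f\|}=\frac{|\xi|}{R}\le\frac2\omega+\frac{|\im w|}{\omega/2+m}.
\end{equation}
\end{lemma}

\begin{proof}
The equation $Ae=Hd$ is equivalent both to $d=Mp+Ne$ and to $Ap=(I-N)d$. Adding $d^*e=1+(Mp+Ne)^*p$ and $d^*Ne=e^*Ne-p^*Ne$ gives \eqref{eq:w1}, and hence $\re w=1+m$. Identity \eqref{eq:w2} follows from $w=d^*Sd+(S^Td)^*p$ and $S^Td=Ap+(N+N^T)d$.

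Since $(I-T)Se=2\theta d$, we have $f=d+(z-1)(I-T)^{-1}d=d-Se/\xi$. Hence $|w-\xi|=|\xi\,d^*f|\le R$. As $|z|=1$, we have $\re\xi=\theta$. The real and imaginary parts of $w-\xi$ now give the two inequalities in \eqref{eq:freq}. Dividing the last one by $R$ and using $1+2\theta/\omega=2/\omega$ gives \eqref{eq:gain}.
\end{proof}

\begin{theorem}\label{thm:chi}
Every positive splitting has $\|T\|<1$. If $0<\omega<2$, then
\begin{enumerate}
\item[(a)] $\chi\le4\,\Psym(\kappa_H,\kappa_S)$ for symmetric splittings;
\item[(b)] $\chi\le19\,\Phss(\kappa_H,\kappa_S,s,\gamma)$ for HSS splittings;
\item[(c)] $\chi\le12(1+\gamma)hs/\omega$ for all positive splittings.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:form}. Every nonzero vector is a multiple of some $v=Se$. For such $v$ we have $Tv=v-2\theta d$, so
\[
\|Tv\|^2=\|v\|^2-4\theta\re w+4\theta^2=\|v\|^2-4\theta(\omega/2+m).
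\]
If $p\ne0$, then $m>0$. If $p=0$, then $e=d=Ne$ and $m=1$. Hence $\|T\|<1$.

Now let $\omega>0$. By continuity we may omit $z=1$ from the maxima in \eqref{eq:chi}. Since $G(z)$ is invertible, it suffices to consider vectors $f$ for which $d=G(z)f$ is a unit vector.

\smallskip
(a) By \eqref{eq:w1} and symmetry, $\im w=-2\im(p^*Ne)=2\im(d^*Ne)$. Since $w=d^*e+d^*Ne$, also $\im w=2\im(d^*e)$. Moreover $\im(d^*e)=\im(d^*p)$ and $\im(d^*Ne)=-\im(d^*Mp)$. Therefore
\[
|\im w|\le2\min\{\|e\|,\|Ne\|,\|p\|,\|Mp\|\}.
\]
If $\lambda_{\min}(N)\ge1$, then $\|e\|^2\le m$. Otherwise $\|N\|\le\|S\|\le2\kappa_S$, and $\|Ne\|^2\le\|N\|\,e^*Ne\le2\kappa_Sm$. The same alternative applies to $M$ and $p$. Thus $|\im w|\le2\sqrt{2\kappa_{\min}m}$. Since $\omega/2+m\ge\sqrt{2\omega m}$, \eqref{eq:gain} gives
\[
\Gamma\le\frac2\omega+2\sqrt{\frac{\kappa_{\min}}\omega},
\]
and (a) follows from $\chi\le2\kappa_{\max}\Gamma$.

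\smallskip
(b) Here $m=p^*Mp=\re p^*Ap$ and $s^2=1+\|N\|^2$. By \eqref{eq:w2} and \eqref{eq:gain},
\begin{equation}\label{eq:hss1}
|\im w|\le|d^*Nd|+\gamma m,\qquad \Gamma\le\gamma+\frac{2(1+\|N\|)}{\omega}\le\gamma+\frac{3s}\omega .
\end{equation}
This bounds $\kappa_H\Gamma$. To bound $\Gamma_S$ we distinguish two cases.

Suppose first that $\lambda_{\min}(M)\ge1$. Then $\|e\|\le1+\|p\|\le1+\sqrt m$. By \eqref{eq:freq}, $S^{-1}d=S^{-1}f+e/\xi$, so
\[
\frac{\|S\|\|S^{-1}d\|}{\|f\|}\le\kappa_S+s\,\frac{1+\sqrt m}{\omega/2+m}\le s+\frac{2s}\omega+\frac{s}{\sqrt{2\omega}}\le\frac{5s}\omega .
\]
Hence $\Gamma_S\le5s/\omega$ and $\chi\le8\Phss$.

Suppose next that $\lambda_{\min}(M)<1$, so that $h\le2\kappa_H$. We claim that
\begin{equation}\label{eq:hss2}
\Gamma\le4\max\{1+\gamma,\,2h/\omega\}.
\end{equation}
Assume that $|\xi|/R$ exceeds the right-hand side for some $z$ and $f$, and put $Y=|\xi|/4$. Then $(1+\gamma)R\le Y$. Also $1\le h\le Y$, because $R\ge\omega/2$. Let $g=Mp-\xi f$. From $Se=\xi(d-f)$ and $Ne=d-Mp$ we get $(\xi-1)d=e-g$. Since $N$ is skew-symmetric,
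\begin{equation}\label{eq:skew}
|\xi-1|^2\,d^*Nd=(e-g)^*N(e-g)=\overline{(\xi-1)}\,d^*Ne+(Ne)^*g+g^*Ng .
\end{equation}
We have $\|Mp\|\le\sqrt{hm}\le\sqrt{YR}\le Y$. It follows that
\[
\|Ne\|\le2Y,\qquad\|g\|\le2\sqrt{YR}\le2Y,\qquad|g^*Ng|\le\gamma h\|g\|^2\le4hY\gamma R\le4Y^3 .
\]
As $|\xi-1|\ge3Y$, identity \eqref{eq:skew} gives $|d^*Nd|\le\frac23+\frac49+\frac49Y\le\frac{14}9Y$. By \eqref{eq:freq}, \eqref{eq:hss1} and $m\le R$,
\[
4Y=|\xi|\le\theta+(1+\gamma)R+|d^*Nd|\le\tfrac{32}9Y .
\]
This is a contradiction, which proves \eqref{eq:hss2}. In particular $\Gamma\le4\gamma+16\kappa_H/\omega$.

Since $N$ is normal, $\|N\|\le\gamma\|M\|\le2\gamma\kappa_H$. With $\kappa_S\le s\le1+\|N\|$, this gives $\kappa_S\le1+2\min\{\kappa_S,\gamma\kappa_H\}$. Hence
\[
\Gamma_S\le\kappa_S\Gamma\le4\gamma+8\gamma\min\{\kappa_S,\gamma\kappa_H\}+16\kappa_Hs/\omega .
\]
Adding $\kappa_H\Gamma\le\kappa_H\gamma+3\kappa_Hs/\omega$ proves (b).

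\smallskip
(c) Let $N_0=(N+N^T)/2$ and $\nu=\|N\|$. Since $p=e-d$,
\[
|\im(d^*N_0p)|=|\im(d^*N_0e)|\le\sqrt{\nu m},\qquad
\re p^*Ap\le\re p^*Mp+2e^*N_0e+2\nu\le2(m+\nu).
\]
By \eqref{eq:w2}, $|\im w|\le\nu+2\gamma(m+\nu)+2\sqrt{\nu m}\le2(1+\gamma)(m+\nu)$. Because $N_0\succeq0$, we have $s\ge\max\{1,\nu\}$, and so $(m+\nu)/(\omega/2+m)\le2s/\omega$. Thus \eqref{eq:gain} gives $\Gamma\le6(1+\gamma)s/\omega$.

This argument needs only that the symmetric parts of $M$ and $N$ are semidefinite. It therefore also applies to the splitting $A^T=N^T+M^T$, which has iteration matrix $T^T$ and the same $\Gamma$ and $\gamma$. Hence $\Gamma\le6(1+\gamma)\min\{h,s\}/\omega$, and (c) follows from $\chi\le(h+s)\Gamma$.
\end{proof}

\subsection{Sharpness}

Let $\mathcal C$ be a class of triples $(M,N,\alpha)$ of arbitrary dimensions, and fix $\omega$. Call $\eps>0$ \emph{admissible} if, with $u=\eps_r=0$, every sequence allowed by \eqref{eq:model} converges to $x$, for every member of $\mathcal C$ and every $b$. The \emph{threshold} $\eps^*(\mathcal C)$ is the supremum of the admissible values, or zero if there are none. Setting $u=\eps_r=0$ isolates the role of the low precision.

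\begin{theorem}\label{thm:sharp}
Let $0<\omega<2$.
\begin{enumerate}
\item[(a)] Let $K_H,K_S\ge1$. The class of symmetric splittings with $\kappa_H\le K_H$ and $\kappa_S\le K_S$ satisfies
\[
\frac1{48}\le\eps^*\,\Psym(K_H,K_S)\le11 .
\]
\item[(b)] Let $K_H\ge2$, $2\le K_S\le\bar s$ and $\bar\gamma>0$. The class of HSS splittings with $\kappa_H\le K_H$, $\kappa_S\le K_S$, $s\le\bar s$ and $\gamma\le\bar\gamma$ satisfies
\[
\frac1{228}\le\eps^*\,\Phss(K_H,K_S,\bar s,\bar\gamma)\le4 .
\]
\end{enumerate}
For $\omega=0$, both classes have $\eps^*=0$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:forward} and~\ref{thm:chi}, since $\Psym$ and $\Phss$ are nondecreasing in each argument.

For the upper bounds we take $\Delta r_k=0$ and perturbations $F^H$, $F^S$ independent of $k$. Put
\[
Z=(S+F^S)A^{-1}(H+F^H).
\]
Suppose that $Z$ has an eigenvalue $\lambda$ with
\begin{equation}\label{eq:diverge}
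\re\lambda<\theta .
\end{equation}
This condition is open, so after shrinking the perturbations slightly we may assume that $Z$ is nonsingular. The error is then propagated by a matrix similar to $I-2\theta Z^{-1}$, and $|1-2\theta/\lambda|>1$. Hence the iterates starting from zero are unbounded for some $b$. It remains to produce \eqref{eq:diverge}.

\smallskip
(a) Our examples have symmetric perturbations and semidefinite $M$ and $N$, with $A$ nonsingular. Adding a small positive multiple of $I$ makes $M$ and $N$ definite. This preserves \eqref{eq:diverge} and the bounds on the perturbations, and it does not increase $\kappa_H$ or $\kappa_S$. Exchanging $(M,F^H)$ with $(N,F^S)$ transposes $Z$. We may therefore assume $K:=K_H\ge K':=K_S$.

First take $M=\diag(0,K-1)$, $N=LI$, $F^H=\diag(-\eps K,0)$ and $F^S=0$. Then $Z$ has the eigenvalue $(1-\eps K)(1+L)/L$. It satisfies \eqref{eq:diverge} for large $L$ whenever $\eps K>\omega/2$. Thus
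\begin{equation}\label{eq:ex1}
\eps^*\le\frac{\omega}{2K}.
\end{equation}
If $\omega K'<10$, this gives $\eps^*\Psym\le(1+\sqrt{10})/2$ and we are done.

Now let $\omega K'\ge10$, and put $P=K-1$ and $Q=K'-1$. Then $P\ge Q\ge4K'/5\ge4$ and $\omega Q\ge8$. Choose $\phi\in(0,\pi/2)$ with $\sin^2\phi=2/(\omega Q)\le1/4$, let $a=(\sin\phi,\cos\phi)^T$, and take
\begin{equation}\label{eq:ex2}
M=\diag(0,P),\qquad N=Qaa^T,\qquad F^H=-\delta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad F^S=0,
\end{equation}
with $\delta=\eps K$. Here $\kappa_H=\|H\|=K$ and $\kappa_S=K'$. Direct computation gives
\[
A^{-1}=\frac1P\begin{pmatrix}\cot^2\phi+\dfrac{P}{Q\sin^2\phi}&-\cot\phi\\[2mm]-\cot\phi&1\end{pmatrix},\qquad
NA^{-1}=\begin{pmatrix}1&0\\\cot\phi&0\end{pmatrix},\qquad NA^{-1}M=0 .
\]
Expanding $Z=(I+N)A^{-1}(I+M+F^H)$, we find
\[
\tr Z=2+\frac{1/P+1/Q}{\sin^2\phi}-\delta\Big(1-\frac2P\Big)\cot\phi\le2+\omega-\frac\delta2\cot\phi .
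\]
Also $\cot^2\phi\ge\frac34\cdot\frac{\omega Q}2\ge\frac3{10}\omega K'$. If $\delta\ge8\sqrt{\omega/K'}$, then $\frac\delta2\cot\phi\ge4\sqrt{3/10}\,\omega>2\omega$. In that case $\tr Z<2\theta$, so one of the two eigenvalues satisfies \eqref{eq:diverge}. Hence $\eps^*\le8\sqrt{\omega/K'}/K$, and $\eps^*\Psym\le8(1+1/\sqrt{10})<11$.

\smallskip
(b) With $J$ as in Remark~\ref{rem:conj} and $\mu>0$, take
\[
M=\diag(\mu I_2,LI_2),\qquad N=\diag(\nu_1J,\nu_2J),\qquad 1+L=K_H(1+\mu).
\]
Then $\kappa_H=K_H$ and $\gamma=\max\{\nu_1/\mu,\nu_2/L\}$. We identify $c_1I_2+c_2J$ with $c_1+\ii c_2$. Without perturbations, the first block of $Z$ is
\[
\lambda_0=\frac{(1+\ii\nu_1)(1+\mu)}{\mu+\ii\nu_1}.
\]
By perturbing the first block of $H$, we can replace $\lambda_0$ with $\lambda_0(1+\delta)$ for any complex $\delta$ with $|\delta|\le\eps K_H$. By perturbing that of $S$, we can do the same with $|\delta|\le\eps\|S\|/|1+\ii\nu_1|$. For a suitable argument of $\delta$, condition \eqref{eq:diverge} holds as soon as
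\begin{equation}\label{eq:rotate}
|\delta|>\frac{\re\lambda_0-\theta}{|\lambda_0|}.
\end{equation}

First take $\nu_1=\nu_2=\sqrt{\bar s^2-1}$ and let $\mu\to\infty$. Then $\kappa_S=1$, $s=\bar s$ and $\gamma\to0$, so the splitting eventually lies in the class. Since $\lambda_0\to1+\ii\nu_1$, we obtain
\begin{equation}\label{eq:ex3}
\eps^*K_H\bar s\le\omega/2 .
\end{equation}
Next take $\nu_1=\bar\gamma\mu$ and $\nu_2=\frac12\min\{K_S,\bar\gamma K_H\}$, and let $\mu\to0$. Since $L\ge K_H/2$, we have $\gamma=\bar\gamma$. For small $\mu$ we also have $\kappa_S\le s=\sqrt{1+\nu_2^2}\le K_S\le\bar s$, so the splitting lies in the class. The right-hand side of \eqref{eq:rotate} tends to $(1+\bar\gamma^2)^{-1/2}<1/\bar\gamma$. The two kinds of perturbation therefore give
\[
\eps^*K_H\bar\gamma\le1,\qquad \eps^*\bar\gamma\min\{K_S,\bar\gamma K_H\}\le2 .
\]
Together with \eqref{eq:ex3}, these yield $\eps^*\Phss\le7/2$.

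\smallskip
The proofs of \eqref{eq:ex1} and \eqref{eq:ex3} remain valid for $\omega=0$, which gives the last assertion.
\end{proof}

For example, consider symmetric splittings with $\omega=1$ and $\kappa_H,\kappa_S\le K$. Convergence is guaranteed for $K$ up to order $\eps^{-2/3}$, and the exponent $2/3$ cannot be increased. The condition $\kappa_H\kappa_S\eps<1$ would stop at $K=\eps^{-1/2}$, even before the gap is taken into account.

\begin{remark}[Divergence from rounding alone]\label{rem:round}
The divergence in \eqref{eq:ex2} can be caused by merely storing $H$ in a binary format with unit roundoff $u_s$, using rounding to nearest, while all other operations are exact. Choose an integer $j\ge2$ with $\delta:=2^ju_s\le1/2$, and put $P=2(2^j+\delta)$. Then $K=P+1\le3\cdot2^j$, so $\delta\ge Ku_s/3$. Apply to \eqref{eq:ex2} the rotation that maps the coordinate vectors to $(1,-1)^T/\sqrt2$ and $(1,1)^T/\sqrt2$. The perturbation becomes $\diag(-\delta,\delta)$. The entries of $H$ become $2^j+\delta$ and $2^j+1+\delta$, which are midpoints between floating-point numbers of spacing $2\delta$.

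Now add $\mu\left(\begin{smallmatrix}-1&\pm1\\\pm1&5\end{smallmatrix}\right)$ to $M$, with $\mu>0$ small. This makes $M$ positive definite and breaks the ties, so the rounding error in $H$ is $\delta\left(\begin{smallmatrix}-1&\pm1\\\pm1&1\end{smallmatrix}\right)+O(\mu)$. Since $\tr Z$ is affine in $F^H$, for one of the two signs the off-diagonal part does not increase it. The iteration therefore diverges for some $b$ whenever $10/\omega\le K'\le K$ and $K\sqrt{K'/\omega}\,u_s\ge24$.
\end{remark}

\subsection{Comparison to previous analyses}

\paragraph{The analysis of Ge, Vieubl\'e and Zhang.}
The best bound on $\lambda_F^{(k)}$ that holds for all iterates is $\|T_F\|$. With this bound, \eqref{eq:old} certifies convergence only if $c(n)c_F\mathfrak m\,u_s<1-\|T_F\|$, even when $\mu^{(k)}$ is ignored. This condition always implies
\begin{equation}\label{eq:barrier}
c(n)\kappa(A)u_s<1,
\end{equation}
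which is the usual restriction for iterative refinement with a low precision factorization~\cite{ch18}. Indeed, $1\le\kappa(I-T_F)\le c_F/(1-\|T_F\|)$ and $\kappa(A)\le\kappa(HS)\kappa(I-T_F)$, while $\mathfrak m\ge\min\{\kappa(HS),\kappa(A)\}$. The conditions of Theorem~\ref{thm:chi} place no restriction on $\kappa(A)$, and they do not require $\|T_F\|<1$. When $\|T_F\|<1$ does hold, the similarity $T=ST_FS^{-1}$ gives $\chi\le2\kappa_H\kappa_Sc_F/(1-\|T_F\|)$. So, up to a constant, \eqref{eq:small} is never more restrictive than the condition obtained from the term $\kappa_H\kappa_S$ in \eqref{eq:old}.

The improvement concerns the rate and the condition on $u_s$. We do not claim that our limiting accuracies are always smaller. The factor $1/(1-q)$ in $\zeta_F$ has a counterpart in~\cite{gvz25} once the one-step bound is summed. The factor $\kappa_S$ comes from our use of the weighted error, and Theorem~\ref{thm:backward} bounds an average of the residuals rather than each one.

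\paragraph{Other analyses of inexact splitting methods.}
The norm $\|S\cdot\|$ was used for inexact HSS by Bai, Golub and Ng~\cite{bgn03}, and for inexact GADI by Jiang, Su and Zhang~\cite{jsz22}. Both bound a single step, and their convergence conditions require the inner errors to fit into the gap between the exact contraction factor and one. The normwise analysis of Bai and Rozlo\v zn\'ik~\cite{br15} and the mixed precision analysis of Lindquist et al.~\cite{lajd26} have conditions of the same type. Yamazaki and Szyld~\cite{ys26} study a different scheme, in which a low precision stationary iteration is nested in iterative refinement, and they assume $\kappa(A)u_s<1$. For multigrid, where the contraction factor stays away from one, conditions weaker than \eqref{eq:barrier} were obtained by McCormick, Benzaken and Tamstorf~\cite{mbt21}.

\paragraph{Origins of the technique.}
It is classical that gradient descent tolerates a fixed relative error in the gradient regardless of conditioning~\cite{p87}. The small-gain principle is due to Zames~\cite{z66}, among others. Lessard, Recht and Packard~\cite{lrp16} used related control-theoretic tools to bound the rates of optimization methods under relative noise. A quantity akin to $\Gamma$, built from the sum of the differences of consecutive powers of the iteration matrix, appears in the residual bounds of Higham and Knight; see~\cite[Chapter~17]{h02}. Since $G(z)=I-(z-1)(zI-T)^{-1}$, a bound on $\Gamma$ is a Ritt resolvent condition. Badea and Seifert~\cite{bs16} used such conditions, obtained from numerical ranges, to study alternating projections. To our knowledge, the application to the model \eqref{eq:model}, the estimates of Theorem~\ref{thm:chi} and the thresholds of Theorem~\ref{thm:sharp} are new.

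\section{Consequences for parameter selection}\label{sec:param}

\subsection{On the role of \texorpdfstring{$\alpha$ and $\omega$}{alpha and omega}}

The strategy in~\cite[Section~4]{gvz25} checks that $\kappa_H\kappa_Su_s$ is small, and increases $\alpha$ if the check or the iteration fails. Theorems~\ref{thm:chi} and~\ref{thm:sharp} show when this check can be trusted. For symmetric splittings with $\omega$ bounded away from zero it is sufficient, though stronger than necessary. For $\omega=0$, no bound on $\kappa_H$ and $\kappa_S$ alone is sufficient.

For HSS, increasing $\alpha$ can even destroy convergence in the model \eqref{eq:model}. Take $M=\mu I_2$, $N=J$ and $\omega=1$, so that $\kappa_H=\kappa_S=1$ for every $\alpha$. Let $u=\eps_r=0$ and fix any $\eps\le1/60$. In the complex notation used above, $(I-T)^{-1}$ tends to $1-\ii\alpha$ as $\mu\to0$. For $\alpha=1$, both $\|T\|$ and $\|I-T\|$ tend to $1/\sqrt2$. Hence $\chi<5$ for small $\mu$ by \eqref{eq:crude}, and every run converges. For $\alpha=1/\eps$ and small $\mu$, condition \eqref{eq:rotate} holds with $|\delta|=\eps$, and some run diverges.

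For symmetric and HSS splittings with $\omega>0$, the tests $48\Psym\eps\le1$ and $228\Phss\eps\le1$ are rigorous replacements for this check. By \eqref{eq:relative}, they preserve at least half of the gap $1-\|T\|$.

\subsection{A convection-diffusion example}

Consider the operator $-\Delta+\partial_1+\partial_2+\partial_3$ on the unit cube with Dirichlet conditions, one of the test equations of~\cite{gvz25}. Centered differences with mesh width $\ell$, scaled by $\ell^2$, give the HSS splitting
\[
M=\sum_{j=1}^3(2I-E_j-E_j^T),\qquad N=\frac\ell2\sum_{j=1}^3(E_j-E_j^T),
\]
where $E_j$ is the truncated shift in direction $j$. We have $\|M\|\le12$, $\|N\|\le3\ell$ and $\lambda_{\min}(M)=12\sin^2(\pi\ell/2)\ge12\ell^2$. Since $\|(I-E_j)p\|^2\le p^*(2I-E_j-E_j^T)p$,
\[
|p^*Np|\le\ell\|p\|\sum_{j=1}^3\|(I-E_j)p\|\le\sqrt3\,\ell\|p\|\sqrt{p^*Mp}\le\tfrac12p^*Mp .
\]
Thus $\gamma\le1/2$. Take $\omega=1$ and $\alpha\ge3\ell$. Then \eqref{eq:hss1}, applied to $M/\alpha$ and $N/\alpha$, gives $\Gamma\le9/2$. With $\kappa_H\le1+12/\alpha$ and $\kappa_S\le\sqrt2$, we conclude that
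\[
\chi\le11+54/\alpha .
\]

Here $\kappa(A)$ is of order $\ell^{-2}$, so \eqref{eq:barrier} requires $\eps=O(\ell^2)$ for every choice of $\alpha$. In contrast, for $\alpha=3\ell$, condition \eqref{eq:small} holds for $\eps$ up to a constant times $\ell$. For $\alpha=\max\{3\ell,1300\eps\}$ it holds for every $\eps\le1/264$, on every mesh. In both cases the rate satisfies $1-\beta\ge(1-\|T\|)/2$, where $T$ corresponds to the chosen $\alpha$. The precisions $u$ and $u_r$ must still be high enough to make $\zeta_F$ small.

\section{Conclusion}

We have proved a convergence theorem for mixed precision GADI in which the low precision reduces the gap of the exact iteration by a relative amount. For symmetric and HSS splittings with $0<\omega<2$, the resulting conditions on the low precision involve neither that gap nor $\kappa(A)$, and they are optimal up to absolute constants.

This optimality is in the worst case over a class of splittings and within the normwise error model. A particular problem or inner solver may tolerate a lower precision, and the constants have not been optimized. For symmetric splittings, Remark~\ref{rem:round} shows that ordinary rounding can already attain the order of the threshold. We have not shown this for HSS, and we do not know whether the bound of Theorem~\ref{thm:chi}(c) for general positive splittings is sharp.

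\end{document}
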